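# Information estimates with no upward bias and optimal worst-case error for scalar responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that a neuronal response carries about a stimulus is usually measured after binning or smoothing, which trades an upward sampling bias against a loss of information. We determine the cost of this trade-off for a real-valued response and $N$ independent trials, with stimuli drawn at random from a set of $S$. We construct an estimate, based only on the order of the responses, whose average lies between zero and the true information for every distribution, and does so separately for each stimulus. Without being given any regularization, it stays between the true information and that retained by the best regularization with $T$ relevant stimulus–bin pairs, up to an error of order $\delta\log(eS/\delta)$, where $\delta=T/(N\log N)$. For any fixed $0<\gamma<1/2$ and large $N$, this holds simultaneously for all $2\le S\le\sqrt N$ and $N^{1/2+\gamma}\le T\le N\log N$. In the same range we prove that no estimate, biased or not, has a worst-case error of smaller order.

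## 1. Introduction

An experimenter who asks how much a neuronal response says about a stimulus has two errors to contend with. Frequencies taken from a finite number of trials make the information look larger than it is. The binning or smoothing that keeps this excess in check discards part of the information.

Panzeri and Treves (1996) calculated the first error for several regularizations. For binned responses its leading term is governed by the number $T$ of stimulus–bin pairs of non-zero probability, and is typically of order $T/N$ in $N$ trials. They then asked how to regularize so that the two errors together are small, and proposed a rule supported by simulations. Later work has determined how well information can be estimated on a binning given in advance. That leaves their question open, because the best regularization depends on the unknown distribution, and finding it also takes data.

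Here we answer the question for real-valued responses and randomly drawn stimuli. A suitable form of shuffling removes the upward bias exactly, at finite $N$, and the resulting estimate competes with every regularization at once (theorem 1). Combining it across subsample sizes gains a factor $\log N$ without bringing the upward bias back (theorem 2). For $S\le\sqrt N$ and $N^{1/2+\gamma}\le T\le N\log N$, the remaining error is the smallest possible, up to a constant depending only on $\gamma$ (theorem 3).

## 2. Regularized information and earlier estimates

We observe $N$ independent pairs $(s,r)$ with a common distribution. The stimulus $s$ takes $S\ge2$ values and the response $r$ is real. Nothing else is assumed: the response may be discrete, continuous or mixed. Logarithms are natural, and $\langle\cdot\rangle$ is the average over outcomes of the experiment. The conditional and mutual information are

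$$I(s)=\int P(\mathrm dr|s)\log\frac{p(s|r)}{p(s)},\qquad I=\sum_s p(s)I(s). \tag{1}$$

A *regularization* replaces $r$ by an output $y$ drawn from a kernel $K(\cdot|r)$. We write $\tilde I(s)$ and $\tilde I$ for (1) with $y$ in place of $r$. Its complexity is measured as follows.

- For a binning into finitely many intervals (single points allowed), $\tilde R_s$ is the number of bins of non-zero probability given $s$. These are the relevant bins of Panzeri and Treves.
- For any other kernel, $\tilde R_s=1+\ell(K)$ for every $s$, where

$$\ell(K)=\sup\sum_j\big\|K(\cdot|r_{j+1})-K(\cdot|r_j)\big\|. \tag{2}$$

The supremum is over finite increasing sequences in an interval containing all responses, and $\|\cdot\|$ is total variation distance (half the $L^1$ distance). Applied to a binning, $1+\ell(K)$ would count the bins in that interval. Gaussian smoothing of width $\sigma$ over a response range $\varrho$, with or without later discretization, has $\ell(K)\le\varrho/(\sigma\sqrt{2\pi})$.

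For $T\ge S$, let $I_T$ be the supremum of $\tilde I$ over regularizations with $\sum_s\tilde R_s\le T$. This is the most that could be retained at complexity $T$ by someone who knew the distribution. Since finite interval partitions generate the Borel sets, $I_T$ increases to $I$.

No estimate approaches $I$ at a rate valid for all distributions (Antos and Kontoyiannis 2001). One can, however, ask that an estimate $\hat I$ should reach $I_T$ without exceeding $I$. We therefore measure its error by

$$\mathrm{err}_T(\hat I)=\max\{\hat I-I,\ I_T-\hat I,\ 0\}. \tag{3}$$

When $I_T=I$ this is simply $|\hat I-I|$. The formulation is in the spirit of one-sided inference (Donoho 1988), and Ferreira Pinto and Harms (2025) use a similar one for support size.

On a given binning there is no unbiased estimate (Paninski 2003), but one can gain a logarithmic factor in effective sample size (Valiant and Valiant 2011, Jiao *et al* 2015, Wu and Yang 2016). Rates are also known for entropy under a given Gaussian kernel (Goldfeld *et al* 2020) and under given smoothness assumptions (Han *et al* 2020). With unknown bin edges a further difficulty appears, emphasized by Ferreira Pinto and Harms (2023): the data do not say whether two neighbouring responses belong to the same bin.

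Decoders tested on fresh trials give lower bounds on $I$ (Barber and Agakov 2003), but these are in general negative on average when $I=0$. Codes for piecewise stationary sources (Willems 1996, Shamir and Merhav 1999) can be applied to the stimuli listed in order of response. They compete with the best binning at a logarithmic cost per bin, so their guarantees require more trials than bins.

Finally, subtracting the shuffled information, following Optican *et al* (1991), can leave an upward bias. Take two stimuli, $r$ uniform on $[0,1]$, $p(1|r)=\frac12\pm\epsilon$ on the two halves, and bins of five consecutive trials. Let $f(\eta)$ be the mean of $n\log n$ for $n$ binomial with parameters $5,\eta$. As $N\to\infty$ the corrected estimate tends to $\frac15[f(\frac12+\epsilon)+f(\frac12-\epsilon)-2f(\frac12)]$. As $\epsilon\to0$, its ratio to $I$ tends to $\frac14\log(5^52^4/3^6)\approx1.057$.

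## 3. The average of a recurrence estimate

In this section we define the estimate and state its properties. The derivations are in appendices A and B.

### 3.1. Shuffle-corrected recurrence times

Sort the trials by response, breaking ties once and for all at random. Take a subset $\mathcal A$ of $m\ge3$ trials and close it into a circle. Let $n_s$ be the number of its trials with stimulus $s$. For $i\in\mathcal A$, let $b_i$ be the number of trials of $\mathcal A$ lying strictly between $i$ and the next one with the same stimulus. If there is no other such trial, put $b_i=m-1$. With $h(b)=1+\frac12+\dots+\frac1b$ and $h(0)=0$, define

$$J_{\mathcal A}(s)=\frac1m\sum_{i\in\mathcal A:\,s_i=s}\big[h(m-1)-h(n_s-1)-h(b_i)\big]. \tag{4}$$

The first two terms in the bracket equal the average of $h(b_i)$ over shuffles. Thus (4) measures how much sooner a stimulus recurs than it would by chance.

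Summed over $s$, this is the nearest-neighbour estimate of Ross (2014), with one neighbour sought in one direction on a circle. That estimate descends from Kozachenko and Leonenko (1987) and Kraskov *et al* (2004); see also Victor (2002). Recurrence times were used to measure entropy by Maurer (1992), and in harmonic form by Coron (1999). What is new here is the set of inequalities below, and the weights that make them optimal.

### 3.2. Combining subsample sizes

Let $J_m(s)$ be the average of (4) over all subsets of size $m$. It can be computed in polynomial time, as a sum over pairs of trials with hypergeometric coefficients. For real weights with $\sum_mc_m=1$, put

$$\hat J(s)=\sum_{m=3}^Nc_mJ_m(s),\qquad \hat I=\sum_s\hat J(s). \tag{5}$$

We call the weights *admissible* if

$$W(y)=\sum_{m=3}^Nc_m(m-1)(1-y)^{m-2} \tag{6}$$

is convex and non-increasing on $[0,1]$. Since $W(1)=0$, it is then a probability density, and its mean is

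$$w=\sum_m c_m/m .$$

The choice $c_N=1$, which involves no subsampling, is admissible and has $w=1/N$.

Extrapolation over subsample sizes is familiar from Strong *et al* (1998), and weighted nearest-neighbour estimates from Berrett *et al* (2019). Cancelling the $1/m$ term in the usual way would give $w=0$, which admissibility forbids.

Let $\varphi(x)=x\log(e/x)$ for $0\le x\le1$ and $\varphi(x)=1$ for $x\ge1$. This function is concave and non-decreasing. Write $|c|=\sum_m|c_m|$.

**Theorem 1.** *For every $N\ge3$, all admissible weights, every distribution and every stimulus,*

$$0\le\langle\hat J(s)\rangle\le p(s)I(s). \tag{7}$$

*Moreover, for every regularization,*

$$\langle\hat J(s)\rangle\ge p(s)\tilde I(s)-\varphi(w\tilde R_s). \tag{8}$$

*Consequently, for all $T\ge S$,*

$$\max\{0,\ I_T-S\varphi(wT/S)\}\le\langle\hat I\rangle\le I. \tag{9}$$

*The fluctuations satisfy, for $z>0$,*

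$$\Pr\{|\hat I-\langle\hat I\rangle|>z\}\le2\exp\left(-\frac{Nz^2}{8|c|^2h(N)^2}\right). \tag{10}$$

In particular, the estimate is exactly unbiased when the response is uninformative, and (9) and (10) give a lower confidence bound on $I$. Panzeri and Treves observed that the usual shuffling procedure does not apply to conditional information. This form does: when $p(s)$ is set by the experimenter, $\hat J(s)/p(s)$ estimates $I(s)$ with no upward bias.

Already for $c_N=1$, the average falls short of any binning with $\tilde R_s\le N$ by at most $\sum_s(\tilde R_s/N)\log(eN/\tilde R_s)$.

### 3.3. Weights of optimal order

It remains to make $w$ small while keeping $|c|$ well below $\sqrt N$. The weights below are given explicitly in appendix B.

**Theorem 2.** *Fix $0<\gamma<1/2$. For all sufficiently large $N$ there are admissible weights, depending only on $N$ and $\gamma$, with*

$$w\le\frac{C_\gamma}{N\log N},\qquad |c|\le N^{11\gamma/12}.$$

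*With these weights, for every distribution and every $T$ with $\max\{S,N^{1/2+\gamma}\}\le T\le N\log N$,*

$$\langle\mathrm{err}_T(\hat I)\rangle\le C_\gamma\,\delta\log\frac{eS}{\delta},\qquad \delta=\frac{T}{N\log N}. \tag{11}$$

*The constant $C_\gamma$, and the threshold on $N$, depend only on $\gamma$.*

With either these weights or $c_N=1$, (9), (10) and the Borel–Cantelli lemma show that $\hat I\to I$ almost surely for every distribution.

## 4. The error that no estimate can avoid

One might expect to do better by tolerating some upward bias, by using the values of the responses as well as their order, or by knowing $T$. None of these improves the order of (11) when $S\le\sqrt N$.

**Theorem 3.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $2\le S\le\sqrt N$ and $2\sqrt N\le T\le N\log N$. For any estimate $\hat I$ based on $N$ trials, possibly randomized, there is a distribution for which*

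$$\Pr\left\{\mathrm{err}_T(\hat I)\ge c_0\,\delta\log\frac{eS}{\delta}\right\}\ge\frac13. \tag{12}$$

*If also $T\ge2S\sqrt N$, then (12) holds with $c_0/S$ in place of $c_0$ for a distribution with $I_T=I$.*

The proof is in appendix C. It rests on an ambiguity in isolated trials. A stimulus that appears once among the responses to another may come from a narrow bin of its own, or from a thin spread over the whole range. The two explanations differ by about $\log(S/\delta)$ per trial in conditional entropy. A fraction of order $\delta$ of the trials can be made ambiguous in this way.

Together, theorems 2 and 3 give

$$\inf_{\hat I}\ \sup_P\ \langle\mathrm{err}_T(\hat I)\rangle\ \asymp\ \frac{T}{N\log N}\,\log\frac{eSN\log N}{T} \tag{13}$$

for large $N$, $2\le S\le\sqrt N$ and $N^{1/2+\gamma}\le T\le N\log N$, with constants depending only on $\gamma$.

## 5. How fine a regularization can be matched?

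For fixed $S$, the worst-case error can be made to vanish if and only if $T=o(N\log N)$. This follows from (13) and the monotonicity of $\mathrm{err}_T$ in $T$. One can therefore match the best binning even when it has many more bins than there are trials.

Ignorance of the bin edges does have a cost. For fixed $S$ and $T=N^\alpha$, with $1/2<\alpha<1$, an error of order $T/(N\log N)$ is attainable on a given binning (Wu and Yang 2016). With unknown edges the optimal error is of order $T/N$, even if the best binning is known to lose nothing. In this range the whole logarithmic gain is spent on not knowing the edges.

Because theorem 1 treats each stimulus separately, it also applies to responses of any dimension. Let $q_s(r)$ be a real score for each stimulus, fixed independently of the $N$ trials, such as the output of a decoder trained on other data. Compute $\hat J(s)$ after sorting by $q_s$. By (7) and the data-processing inequality, $0\le\langle\hat I\rangle\le I$, however poor the scores are.

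Suppose now that $p(s|r)$ is a function of $q_s(r)$ with at most $\kappa$ monotone pieces. Poisson spike counts, used in the simulations of Panzeri and Treves, satisfy this with $q_s(r)=r$ and $\kappa=2$. Cut each piece where $\sqrt{p(s|r)}$ crosses a multiple of $1/n$, which gives at most $\kappa n$ bins.

On a bin where $p(s|r)$ has mean $\mu$ and variance $v$, the loss in $p(s)I(s)$ per unit probability is at most $v/\mu$, because $\log x\le x-1$. This ratio is at most $1/n^2$ on the lowest level, and at most $(2j+1)^2/(4j^2n^2)$ on level $j\ge1$. Hence (8) gives

$$0\le I-\langle\hat I\rangle\le S\left[\frac9{4n^2}+\varphi(\kappa nw)\right]. \tag{14}$$

With $n=\lceil N^{1/3}\rceil$ and the weights of theorem 2, the bias is $O(\kappa SN^{-2/3})$. The scores need not be calibrated.

## 6. Conclusions

For scalar responses, the choice of a regularization can be avoided. One rank statistic has no upward bias for any distribution and, in the range of (13), matches every regularization as closely as any procedure can, up to a constant factor. The parameter controlling the error is the same count of relevant bins that appears in the correction of Panzeri and Treves.

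The exact inequalities assume stimuli drawn at random, and we have not proved them for a fixed number of trials per stimulus. Optimality is proved only for scalar responses. The constants in theorem 2 are large, so its gain is asymptotic. Theorem 1 has explicit constants at every $N$, and finding the smallest $w$ for a given bound on $|c|$ is a convex problem that does not involve the data.

## Appendix A.

We prove theorem 1.

**Reduction to a uniform response.** Let $r'$ be an independent copy of $r$, and let $U$ be an independent uniform variable on $[0,1]$. Put $t=\Pr(r'<r\,|\,r)+U\Pr(r'=r\,|\,r)$. Then $t$ is uniform on $[0,1]$, $r$ is almost surely a non-decreasing function of $t$, and $p(s|t)=p(s|r)$. Sorting by $t$ is the same as sorting by $r$ with random ties.

Fix $s$, and write $p=p(s)$ and $\eta(t)=p(s|t)$. We may assume $p>0$.

**The shuffle average.** Consider a trial $i$ whose stimulus occurs $n\ge2$ times among $m$ trials. To shuffle, place the other trials at independent uniform positions in $(0,1)$, measured from $i$. The position of the first one that shares its stimulus has mean logarithm $-h(n-1)$. Given $b_i$, this position is the $(b_i+1)$th smallest of $m-1$ uniform variables, and has mean logarithm $h(b_i)-h(m-1)$. The shuffle average of $h(b_i)$ is therefore $h(m-1)-h(n-1)$. For $n=1$ the bracket in (4) vanishes.

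Define

$$X=\frac{\mathbf 1\{n_s\ge2\}}{m}\sum_{i\in\mathcal A:\,s_i=s}h(b_i).$$

The law of $n_s$ depends only on $p$. Hence $\langle J_m(s)\rangle$ equals the value of $\langle X\rangle$ for $\eta\equiv p$, minus its actual value.

**An exact expression for the average.** Suppose two trials with stimulus $s$ lie at $t$ and $t'$. Let $u$ and $x$ be the integrals of $\eta$ and of $1-\eta$ over the circular arc from $t$ to $t'$. Each of the other $m-2$ trials falls in this arc with stimulus $s$ with probability $u$, and with another stimulus with probability $x$. Let $b$ count the latter kind. Since $h(b)=\int_0^1[1-(1-z)^b]\,\mathrm dz/z$, the average of $h(b)$ times the indicator that there is none of the former kind is

$$\int_0^1\big[(1-u)^{m-2}-(1-u-zx)^{m-2}\big]\frac{\mathrm dz}z .$$

Extend $W$ by zero beyond 1. It remains convex and non-increasing. For $u,x\ge0$ define

$$F(u,x)=\int_0^1[W(u)-W(u+zx)]\frac{\mathrm dz}{z}. \tag{A1}$$

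Summing over the $m(m-1)$ ordered pairs of trials, and then over $m$, gives

$$\sum_mc_m\langle X\rangle=\iint\eta(t)\eta(t')F(u,x)\,\mathrm dt\,\mathrm dt'.$$

Now change variable to $\tau(t)=\int_0^t\eta$, on a circle of length $p$. The image of $\eta\,\mathrm dt$ is Lebesgue measure. Let $\xi$ be the image of $(1-\eta)\,\mathrm dt$, and put $x(\tau,u)=\xi((\tau,\tau+u))$. Since $\xi$ has only countably many atoms, this equals the previous $x$ for almost every pair. With $\bar g=(1-p)/p$ we obtain

$$\langle\hat J(s)\rangle=\int_0^p\left[pF(u,\bar gu)-\int_0^pF(u,x(\tau,u))\,\mathrm d\tau\right]\mathrm du. \tag{A2}$$

For $u<p$, Fubini's theorem gives $\int_0^px(\tau,u)\,\mathrm d\tau=u(1-p)$.

**Three properties of $F$.** Admissibility makes $F(u,\cdot)$ concave and non-decreasing, with $F(u,0)=0$. If a measure $\mu$ has mass at most $a$ and $\int x\,\mathrm d\mu\le M$, then Jensen's inequality, after adding mass at $x=0$, gives

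$$\int F(u,x)\,\mathrm d\mu\le aF(u,M/a). \tag{A3}$$

Since $\int W=1$, for every $g\ge0$ we have

$$\int_0^\infty F(u,gu)\,\mathrm du=\int_0^1\frac{g\,\mathrm dz}{1+zg}=\log(1+g). \tag{A4}$$

Finally, $\int_0^\infty u[W(u)-W(u+y)]\,\mathrm du=\int\min(v,y)W(v)\,\mathrm dv\le\min(w,y)$. For $\rho>0$ it follows that

$$\int_0^\infty\rho uF(u,1/\rho)\,\mathrm du\le\rho\int_0^{1/\rho}\min(w,y)\frac{\mathrm dy}y=\varphi(\rho w). \tag{A5}$$

**Proof of (7).** By (A3), the bracket in (A2) is non-negative, which proves the lower bound.

Almost every $\tau$ comes from a unique $t$, at which $\eta(t)>0$. Put $g(\tau)=(1-\eta(t))/\eta(t)$. Then $g\,\mathrm d\tau$ is the image of $(1-\eta)\mathbf 1\{\eta>0\}\,\mathrm dt$, so $g\,\mathrm d\tau\le\xi$. Monotonicity and concavity give

$$F(u,x(\tau,u))\ge\frac1u\int_0^uF\big(u,ug(\tau+v)\big)\,\mathrm dv .$$

Integrating around the circle, we find that the bracket in (A2) is at most

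$$\Delta(u)=pF(u,\bar gu)-\int_0^pF(u,ug(\tau))\,\mathrm d\tau .$$

Since $\int g\le1-p$, (A3) shows that $\Delta(u)\ge0$ for all $u>0$, including $u\ge p$. By (A4),

$$\langle\hat J(s)\rangle\le\int_0^\infty\Delta(u)\,\mathrm du=p\log\frac1p-\int_0^1\eta\log\frac1\eta\,\mathrm dt=pI(s).$$

**Proof of (8).** Take finitely many intervals $B_k\subset[0,1]$ and weights $\lambda_k>0$ with $\sum_k\lambda_k\mathbf 1_{B_k}=1$ almost everywhere. Put $u_k=\int_{B_k}\eta$ and $x_k=\int_{B_k}(1-\eta)$. Keep only the intervals with $u_k>0$, and let $\rho$ be their total weight. Since $\sum_k\lambda_ku_k=p$ and $u_k\le p$, we have $\rho\ge1$.

The image of $B_k$ is an interval $D_k$ of length $u_k$, whose interior has $\xi$-measure at most $x_k$. Also $\sum_k\lambda_k\mathbf 1_{D_k}=1$ almost everywhere. For $u<p$, split $D_k$ into a final part of length $\min(u,u_k)$ and the remaining initial part.

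For $\tau$ in the initial part, $(\tau,\tau+u)$ lies inside $D_k$. The integral of $x(\tau,u)$ over that part is therefore at most $ux_k$. The final parts have total weighted length at most $\rho u$, and the weighted integral of $x(\tau,u)$ over them is at most $u$. Applying (A3) to each initial part, and once to all the final parts together, gives

$$\int_0^pF(u,x(\tau,u))\,\mathrm d\tau\le\sum_k\lambda_ku_kF(u,ux_k/u_k)+\rho uF(u,1/\rho). \tag{A6}$$

For $u\ge p$, (A3) gives $pF(u,\bar gu)\le\rho uF(u,1/\rho)$. After substituting (A6) into (A2), we may thus extend the integral to infinity, since the added integrand is non-positive. By (A4) and (A5),

$$\langle\hat J(s)\rangle\ge\sum_k\lambda_ku_k\log\frac{u_k}{p(u_k+x_k)}-\varphi(\rho w). \tag{A7}$$

For a binning, take $\lambda_k=1$. Then $\rho=\tilde R_s$, and (A7) is (8).

Now let $K$ be any kernel. We may assume that it has finitely many outputs, because $\tilde I(s)$ is the supremum over finite quantizations of $y$, and these do not increase $\ell(K)$.

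Regard $K(y|\cdot)$ as a function of $t$, and replace it by its averages $K_1(y),\dots,K_n(y)$ on $n$ equal intervals. This does not increase the length: apply (2) to the points $t=(j-\theta)/n$, $j=1,\dots,n$, and average over $\theta\in(0,1)$. As $n\to\infty$ the averaged kernel converges in $L^1$, so its conditional information tends to $\tilde I(s)$. It suffices to treat this step kernel.

For each $y$, write the step function as the integral over $a>0$ of the indicator of $\{K(y|\cdot)>a\}$, and split each such set into its component intervals. This expresses it as a finite positive combination of indicators of intervals, with total weight $K_1(y)+\sum_j[K_{j+1}(y)-K_j(y)]_+$. Collecting all $y$ gives a family as above, with $\rho\le1+\ell(K)$. The probabilities $P(s,y)$ and $P(y)$ are the sums of $\lambda_ku_k$ and of $\lambda_k(u_k+x_k)$ over all the intervals belonging to $y$. By the log-sum inequality, the sum in (A7) is at least $p\tilde I(s)$. This proves (8).

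Summing (7) and (8) over $s$, and using the concavity of $\varphi$, gives (9).

**Proof of (10).** We have

$$m\sum_sJ_{\mathcal A}(s)=mh(m-1)-\sum_{s:\,n_s>0}n_sh(n_s-1)-\sum_ih(b_i).$$

Deleting one trial lowers the first sum on the right by an amount in $[0,h(m)+1]$.

In the second sum, deletion merges two gaps of the trial's own stimulus, or removes its only gap. Since $h$ is increasing and subadditive, this lowers the sum by an amount in $[0,h(m)]$. Deletion also shortens one gap of every other stimulus present, from $b$ to $b-1$, lowering the sum by $1/b$. These gaps end at distinct trials, and one that ends $j$ places after the deleted trial has $b\ge j$. Together they contribute at most $h(m)$.

Replacing a trial therefore changes $m\sum_sJ_{\mathcal A}(s)$ by at most $3h(m)+1\le4h(N)$. A given trial belongs to a fraction $m/N$ of the subsets, so $\hat I$ changes by at most $d=4|c|h(N)/N$. A function of $N$ independent variables with differences bounded by $d$ deviates from its mean by more than $z$ with probability at most $2\exp(-2z^2/(Nd^2))$ (McDiarmid 1989). This is (10).

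## Appendix B.

We prove theorem 2, using a power of the classical Fejér kernel. Let $L\ge2$ be an integer with $N\ge10L+8$. Put

$$k=\left\lfloor\frac{N-4}{5L}\right\rfloor\ge\frac N{10L},\qquad\Lambda=kL^2 .$$

For $y\in[0,1]$ write $z=(1-y)^k=\cos^2\theta$, and define

$$G(y)=z\,\frac{\sin^2L\theta}{L^2\sin^2\theta}=z\prod_{j=1}^{L-1}\frac{z-\cos^2(j\pi/L)}{\sin^2(j\pi/L)}. \tag{B1}$$

This is a polynomial of degree $L$ in $z$, with values in $[0,1]$ on $[0,1]$, and equal to 1 at $z=1$. By Markov's polynomial inequality its derivative in $z$ is at most $L^2$ in absolute value. Also $1-z\le ky\le(1-z)/z$. Hence

$$(1-\Lambda y)_+\le G(y)\le\min\{1,1/(\Lambda y)\}. \tag{B2}$$

Set

$$W(y)=\frac1Z\int_y^1(v-y)G(v)^5\,\mathrm dv,\qquad Z=\frac12\int_0^1v^2G(v)^5\,\mathrm dv .$$

This is a convex, non-increasing probability density. The lower bound in (B2) gives $Z\ge1/(336\Lambda^3)$. The upper bound then gives

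$$w=\frac1{6Z}\int_0^1v^3G(v)^5\,\mathrm dv\le\frac{336\Lambda^3}{6}\cdot\frac5{4\Lambda^4}=\frac{70}\Lambda\le\frac{700}{NL}. \tag{B3}$$

Expand $G^5=\sum_{j=5}^{5L}a_jz^j$. Integrating term by term shows that $W$ has the form (6), with non-zero weights only at $m=kj+4\le N$, namely

$$c_{kj+4}=\frac{a_j}{Z(kj+1)(kj+2)(kj+3)}. \tag{B4}$$

They sum to $\int W=1$. Since $\prod_{j=1}^{L-1}\sin(j\pi/L)=L/2^{L-1}$, the absolute values of the coefficients of (B1) sum to at most $8^{L-1}/L^2$. Therefore

$$|c|\le\frac{336\Lambda^3}{(5k)^3}\left(\frac{8^{L-1}}{L^2}\right)^5\le8^{5L}\le e^{11L}.$$

Taking $L=\lfloor\gamma\log N/12\rfloor$ gives the stated bounds on $w$ and $|c|$.

Integrating (10) gives $\langle|\hat I-\langle\hat I\rangle|\rangle\le6|c|h(N)/\sqrt N$. For large $N$ and $T\ge N^{1/2+\gamma}$, this is at most $\delta$. By (9),

$$\langle\mathrm{err}_T(\hat I)\rangle\le S\varphi(C_\gamma\delta/S)+\delta .$$

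Since $\varphi(Cx)\le C\varphi(x)$ for $C\ge1$, (11) follows after enlarging $C_\gamma$.

## Appendix C.

We prove theorem 3. The method of two random distributions with matching moments follows Valiant and Valiant (2011) and Wu and Yang (2016, 2019). Here the atoms are placed inside a continuous background, which produces the extra logarithm.

We may assume that $S$ is even, by giving one stimulus probability zero and adjusting $c_0$. All $o(1)$ terms are uniform in $S$ and $T$. In this appendix put

$$L=\lceil2\log N\rceil,\qquad a=\frac1{80NL},\qquad\varepsilon=\frac{aT}{10},$$

so that $\delta/2400\le\varepsilon\le\delta/1600$.

**Matching moments.** Write $[v]$ for a unit mass at $v$, and define

$$\nu=\sum_{j=-L}^L\frac{(-1)^j}{1-4j^2}\,\frac{\binom{2L}{L+j}}{\binom{2L}{L}}\,\big([4j^2]-[1]\big). \tag{C1}$$

If $f$ is a polynomial of degree at most $L$, then $(f(4j^2)-f(1))/(1-4j^2)$ is a polynomial in $j$ of degree less than $2L$. Its $2L$th difference vanishes, so $\int f\,\mathrm d\nu=0$. Also $\nu(\{0\})=1$, and the total mass of $|\nu|$ is at most $2\sum_j|1-4j^2|^{-1}\le4$.

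Let $\sigma_0$ and $\sigma_1$ be the positive and negative parts of $\nu$. They are supported in $\{0\}\cup[1,4L^2]$, have the same mass $\bar\sigma\le2$, and have the same moments up to order $L$. Moreover $\sigma_0(\{0\})=1$ and $\sigma_1(\{0\})=0$.

**Two random distributions.** Call half of the stimuli background and the others foreground. Under hypothesis $i\in\{0,1\}$, form a random measure $Q$ on pairs $(s,r)$ from four parts.

1. Split $[0,1)$ into $S/2$ equal intervals, and give each background stimulus Lebesgue measure on one of them.
2. Give each foreground stimulus an atom of mass $(2/S)(1-\varepsilon\bar\sigma)$, at a fixed point of its own outside $[0,1]$.
3. For each $v>0$, add a Poisson number of atoms of mass $av$, with mean number $\varepsilon\sigma_i(\{v\})/(av)$. Each has an independent uniform position in $[0,1)$ and an independent uniform foreground stimulus.
4. Spread mass $\varepsilon\sigma_i(\{0\})$ uniformly over the foreground stimuli and over $[0,1)$.

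The distribution of a trial is $Q/|Q|$, where $|Q|\ge1$ is the total mass.

The mass $m_s$ of each stimulus has mean $2/S$. These masses are independent, and their variances sum to at most $\varepsilon\bar\sigma\cdot4aL^2\le\varepsilon L/(10N)$. Thus $|Q|\to2$ in probability. Using $x\log(x/2)\ge x-2$, and then $\log x\le x-1$, the stimulus entropy $H(s)$ satisfies

$$0\le\log S-H(s)\le\sum_s\left[m_s\log\frac{Sm_s}2-m_s+\frac2S\right]\le\frac S2\sum_s\left(m_s-\frac2S\right)^2 .$$

The last expression has mean at most $\varepsilon SL/(20N)=o(\varepsilon)$.

The number of random atoms is Poisson with mean at most $2\varepsilon/a=T/5$. With probability $1-o(1)$ it is at most $T/4$. On that event $p(s|r)$ is constant on each of at most $S+T/2\le T$ intervals.

**The gap in information.** Put

$$\Gamma=\frac\varepsilon3\log\frac S{2\varepsilon}\ \ge\ \max\left\{\varepsilon,\ \frac\delta{7200}\log\frac{eS}\delta\right\}.$$

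Under hypothesis 1, each of these intervals is relevant to just one stimulus. So, with probability $1-o(1)$,

$$I_T=I=H(s)\ge\log S-\Gamma/4. \tag{C2}$$

Under hypothesis 0, part 4 has probability $\varepsilon/|Q|$, and on it $p(s|r)\le2\varepsilon/S$. So, with probability $1-o(1)$,

$$I\le\log S-\frac{\varepsilon}{|Q|}\log\frac S{2\varepsilon}\le\log S-\Gamma. \tag{C3}$$

**The data do not distinguish the hypotheses.** Draw a Poisson process of intensity $NQ$. With probability $1-o(1)$ it has at least $N$ points, and so supplies $N$ independent trials from $Q/|Q|$. It suffices to compare the laws of this process, averaged over $Q$.

The contributions of parts 1 and 2 are independent of the rest and have the same law under both hypotheses. In parts 3 and 4, the sites $(s,r)$ observed exactly $j$ times, for $j=1,2,\dots$, form independent uniform Poisson processes. Their mean numbers are

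$$N\varepsilon\int f_j(Nav)\,\sigma_i(\mathrm dv),\qquad f_j(y)=\frac{e^{-y}y^{j-1}}{j!}.$$

The term $v=0$ accounts for part 4.

For $n\ge1$, the absolute values of the coefficients of $y^n$ in the $f_j$ sum to at most $2^{n+1}/(n+1)!\le2^n/n!$. Terms with $n\le L$ have the same integral under both hypotheses, and $Nav\le L/20$. The total variation distance between the two laws is at most the sum over $j$ of the absolute differences of the means. It is therefore at most

$$4N\varepsilon\sum_{n>L}\frac{(L/10)^n}{n!}\le4N\sum_{n>L}(e/10)^n\le4Ne^{-L}\le\frac4N .$$

Consider the event $\hat I\ge\log S-\Gamma/2$. Its probabilities under the two hypotheses differ by $o(1)$. Either it has probability at least $\frac12-o(1)$ under hypothesis 0, or its complement does under hypothesis 1. In the first case, (C3) shows that $\hat I$ exceeds $I$ by at least $\Gamma/2$ with probability at least $\frac12-o(1)$. In the second, (C2) shows that $\hat I$ falls short of $I_T=I$ by at least $\Gamma/4$ with such probability.

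Some realization of $Q$ with at most $T/4$ random atoms therefore satisfies (12). For the last assertion of the theorem, run the construction with $T/S$ in place of $T$. Under either hypothesis there is then a lossless binning with at most $T/S$ bins, and hence at most $T$ relevant pairs.
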